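# The Cost of Near-Optimal Data Cleansing for Convex Models Trained with SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Data cleansing seeks training instances whose removal improves a model. Hara, Nitanda, and Maehara (2019) choose them by ranking their estimated influences on stochastic gradient descent (SGD). We study how much better any algorithm can do.

Suppose that the losses are convex, $G$-Lipschitz, and $\Lambda$-smooth, that the learning rates are at most $1/\Lambda$, and that the validation objective is 1-Lipschitz. Let $h$ be the standard stability bound on the effect of one removal, so that $k$ removals gain at most $kh$. For removal from one epoch of $N$ instances, we find a set within $\varepsilon kh$ of the best using $(2N/k)^{O(1/\varepsilon^2)}$ training runs, in any dimension. The order of the exponent is optimal. At learning rate $\gamma/\sqrt N$, for $k\le N/32$ and small $\varepsilon$, every algorithm needs $(N/k)^{\Omega(\min\{k,1/\varepsilon^2\})}$ queries, even with access to derivatives of all orders.

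For an arbitrary schedule with $M$ gradient evaluations, $M^{O(1/\varepsilon^2)}$ queries suffice. The same bound holds for running time when $kh=O(G/\Lambda)$, and time $M^{O(1/\varepsilon^4)}$ suffices without that condition. Under a quasi-polynomial planted clique hypothesis, the time exponent cannot be $o(1/\varepsilon^2)$ even for explicit linear models. Without convexity, finding any improvement can take $(N/k)^{\Omega(k)}$ queries.

## 1 Introduction

Removing harmful instances can improve a model without new data or a new architecture. Hara et al. (2019) posed this task for models trained with SGD. They defined the *SGD-influence* of an instance as the change in the output when its gradients are skipped, estimated its effect on the validation loss in one backward pass, and removed the highest-ranked instances.

Their theory bounds the error in the influence of one instance. It does not compare the removed set with the best set. How close can an efficient algorithm come to the best set?

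**Problem 1 (Optimal Data Cleansing).** Given an SGD run, a validation objective, and a budget $k$, find at most $k$ instances whose removal from the run minimizes the objective.

Exhaustive search takes about $\binom Nk$ runs, and a grid over the parameters has size exponential in the dimension. We show that for smooth, Lipschitz, convex losses, neither cost is necessary. An error equal to a fixed fraction $\varepsilon$ of the stability bound for $k$ removals is attainable in polynomial time. We make three contributions.

- **Lower bounds.** We prove that the exponent must grow like $1/\varepsilon^2$ until it reaches order $k$. The hard training sets are convex and have the smoothness and learning rate assumed in the non-convex analysis of Hara et al. We also give a stronger bound for non-convex losses and a conditional bound for explicit linear models.
- **One epoch.** We give an algorithm with the matching exponent for removal from one epoch. This is the protocol of the main cleansing experiment of Hara et al., in which instances are removed only from the last epoch.
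- **Multiple epochs.** We give polynomial-time approximation schemes for arbitrary schedules, including reshuffled epochs. The query exponent is $O(1/\varepsilon^2)$. The time exponent is $O(1/\varepsilon^2)$ when the total step size spent on $k$ instances is at most of the order of the inverse smoothness, and it is $O(1/\varepsilon^4)$ in general.

All proofs are in Appendix A.

**Notations.** We write $[N]=\{1,\dots,N\}$, $(a)_+=\max\{a,0\}$, and $1_R$ for the indicator vector of a set $R$. The norm $\|\cdot\|$ is Euclidean. Higher derivatives are measured in operator norm.

## 2 Preliminaries

The training set consists of $N\ge2$ instances. Instance $j$ has loss $\ell_j:\mathbb R^p\to\mathbb R$ and gradient $g_j=\nabla\ell_j$. The validation objective $V:\mathbb R^p\to\mathbb R$ is 1-Lipschitz and need not be convex.

**SGD.** A *schedule* specifies an initial parameter $\theta^{[1]}$, mini-batches $S_1,\dots,S_{T-1}\subseteq[N]$, and learning rates $\eta_t>0$. It is fixed and known. Put $\alpha_t=\eta_t/|S_t|$.

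A *visit* is a pair $(t,j)$ with $j\in S_t$, and $M$ is the number of visits. Every instance is visited at least once. In a *one-epoch* schedule, every instance is visited exactly once. Since $\theta^{[1]}$ may be a checkpoint, this includes removal from the last epoch of a longer run.

**Assumption 2.** Each $\ell_j$ is convex, $\|g_j\|\le G$, and $g_j$ is $\Lambda$-Lipschitz. Moreover, $\eta_t\le1/\Lambda$ for all $t$.

**Cost.** A *query* evaluates one loss, or $V$, at one point. In the lower bounds, a query returns the value and all derivatives. Our algorithms use only gradients of the losses and values of $V$. For running time, we count queries, exact arithmetic operations, and vector operations in $\mathbb R^p$. We treat linear and convex quadratic programs as solvable in time polynomial in their size.

## 3 Near-Optimal Cleansing

We use the counterfactual SGD of Hara et al., extended to fractional removal.

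**Definition 3 (Counterfactual SGD).** For $s\in[0,1]^N$, let

$$
\Psi_t^s(\theta)=\theta-\alpha_t\sum_{j\in S_t}(1-s_j)g_j(\theta),\qquad
\theta_s^{[1]}=\theta^{[1]},\qquad
\theta_s^{[t+1]}=\Psi_t^s(\theta_s^{[t]}).
$$

For $s=1_R$, we write $\theta_{-R}^{[t]}$. We omit the superscript when $t=T$.

The stability bound for one removal is

$$
h=G\max_j\sum_{t:\,j\in S_t}\alpha_t .
$$

For $K$ epochs with learning rate $\eta$ and batch size $B$, it equals $K\eta G/B$. Under Assumption 2, removing $k$ instances changes $V$ by at most $kh$ (Lemma 12). Linear losses can attain this bound.

**Definition 4 ($\varepsilon$-Optimal Cleansing).** For $1\le k\le N$, a set $\hat R$ is *$\varepsilon$-optimal* if $|\hat R|\le k$ and

$$
V(\theta_{-\hat R})\le\min_{|R|\le k}V(\theta_{-R})+\varepsilon kh .
$$

Under Assumption 2, the empty set is 1-optimal. The question is what it costs to make $\varepsilon$ small.

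## 4 Limits of Data Cleansing

**Convex Loss.** The first theorem shows that a training set can admit a large improvement while every improving set is hard to find.

**Theorem 5.** There is an absolute constant $c>0$ with the following property. Let $1\le m\le k\le N/32$ be integers. Consider one epoch with batch size one and learning rate $\eta=\gamma/\sqrt N\le1$. There is a finite family of training sets, with a common schedule and a common objective $V(\theta)=\langle u,\theta\rangle$, $\|u\|=1$, such that:

1. Every loss is convex and infinitely differentiable, and its first three derivatives are bounded by one. Thus Assumption 2 holds with $G=\Lambda=1$, and $h=\eta$.
2. In each training set, removing some set of at most $k$ instances lowers $V$ by at least $c\min\{1,\gamma^2\}\,kh/\sqrt m$.
3. On a uniformly random member of the family, a randomized algorithm with $Q$ queries outputs a set whose removal lowers $V$ with probability at most $(Q+1)(16k/N)^{m/2}$. This holds even if the output may have any size.

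Let $c_\gamma=c\min\{1,\gamma^2\}$ and $\varepsilon<c_\gamma$, and take $m=\min\{k,\lceil c_\gamma^2/\varepsilon^2\rceil-1\}$. Every $\varepsilon$-optimal set must then lower $V$. Finding one with probability $1/2$ therefore requires

$$
2(Q+1)\ge\Big(\frac{N}{16k}\Big)^{m/2}=(N/k)^{\Omega(\min\{k,\,1/\varepsilon^2\})},\tag{1}
$$

where the implied constant depends only on $\gamma$.

For example, fix $\gamma$ and let $k=\lfloor\sqrt N\rfloor$. Ranking by SGD-influence uses $O(N)$ queries. Greedy removal, with exact retraining for every candidate in every round, uses $O(kN^2)$. With $m=11$, both fail to find any improvement with probability tending to one, although a constant fraction of $kh$ is available.

**Non-Convex Loss.** Without convexity, an exponent of order $k$ is necessary even for very coarse accuracy.

**Theorem 6.** Fix $\gamma>0$, let $N$ be sufficiently large, and let $1\le k\le N/32$. If the losses need not be convex, Theorem 5 holds for $m=k$, with the same derivative bounds and with the improvement in item 2 increased to $Nh/8$.

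**Explicit Loss.** The exponent $1/\varepsilon^2$ also arises when the algorithm can read the data. We use the following hypothesis (Manurangsi et al., 2021):

> For some $\delta\in(0,1/2)$, no randomized algorithm with running time $d^{o(\log d)}$ distinguishes, with error probability at most $1/3$, the random graph $\mathcal G(d,1/2)$ from that graph with a planted clique of size $\lceil d^\delta\rceil$.

Let $H$ be the smoothed hinge function, defined by $H(0)=0$ and $H'(z)=\min\{1,(z)_+\}$.

**Theorem 7.** Assume the hypothesis above, and let $f(\varepsilon)=o(1/\varepsilon^2)$ as $\varepsilon\to0$. No algorithm, given $\varepsilon$, finds an $\varepsilon$-optimal set with probability $2/3$ in time $N^{f(\varepsilon)}$. This holds for one epoch with batch size one, linear $V$, $G=\Lambda=1$, $kh=1/4$, and explicitly given losses $H(\langle x_j,\theta\rangle-\tau_j)$ with $\|x_j\|\le1$.

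## 5 Sketching Counterfactual SGD

Our algorithms imitate the removal of many instances by a few large steps of gradient ascent.

### 5.1 Guide SGD

Fix an integer $m\ge1$, and put

$$
\rho=\frac{kh}{\sqrt m},\qquad \beta_j=\frac km\sum_{t:\,j\in S_t}\alpha_t .
$$

**Definition 8 (Guide SGD).** A *sketch* $n=(n_{t,j})$ assigns a nonnegative integer to each visit. Its *guide* is the sequence

$$
y^{[1]}=\theta^{[1]},\qquad
y^{[t+1]}=\Psi_t^0(y^{[t]})+\sum_{j\in S_t}\beta_jn_{t,j}\,g_j(y^{[t]}).
$$

Let $\mathcal N$ be the set of sketches with $\|n\|_1\le4m$. Then $|\mathcal N|\le(M+1)^{4m}$.

### 5.2 Properties of the Guide

For $|R|\le k$, let $P_R$ be the distribution under which the $n_{t,j}$ are independent Poisson variables with means $\alpha_t1_R(j)/\beta_j$. These means sum to $m|R|/k\le m$. Hence $P_R(\mathcal N)\ge3/4$ by Markov's inequality.

**Theorem 9.** Under Assumption 2, for every schedule and every $|R|\le k$,

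$$
\mathbb E_{P_R}\|y^{[T]}-\theta_{-R}\|^2\le\rho^2,\qquad
P_R\Big(\max_t\|y^{[t]}-\theta_{-R}^{[t]}\|>2\rho\Big)\le\frac14 .\tag{2}
$$

Consequently, $(M+1)^{4m+1}$ queries suffice to find a $(3/\sqrt m)$-optimal set.

This gives the query exponent $O(1/\varepsilon^2)$ for all schedules. It does not give a fast algorithm, because a guide with a small value of $V$ need not be close to any counterfactual model. The remaining task is to convert guides into actual removal sets.

## 6 Proposed Methods for Data Cleansing

Each method produces fractional weights $s\in[0,1]^N$ and rounds them. The procedure $\mathrm{Round}(s)$ first scales $s$ down, if necessary, so that $\|s\|_1\le k$. It then selects each $j$ independently with probability $s_j$, and discards arbitrary selected elements until at most $k$ remain. Each method runs counterfactual SGD on its candidate sets and returns the one with the smallest $V$.

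We take $m\le k$ throughout this section. If the desired accuracy calls for $m>k$, exhaustive search over at most $(eN/k)^k$ sets already meets the stated asymptotic costs.

### 6.1 One Epoch

We run SGD alongside a guide and remove whatever keeps the two close. An extra coordinate tracks the budget. Write $n_j$ for the count at the only visit of instance $j$.

**Algorithm 1 (Tracking).** Repeat the following trial $\lceil10(2N/k)^{4m}\rceil$ times.

1. Draw independent Poisson counts $n_j$ with mean $m/N$, and compute their guide $y$.
2. Set $x^{[1]}=\theta^{[1]}$ and $q^{[1]}=0$. For $t=1,\dots,T-1$, choose $(s_j)_{j\in S_t}\in[0,1]^{S_t}$ to minimize $\|x^{[t+1]}-y^{[t+1]}\|^2+(q^{[t+1]})^2$, where
$$
x^{[t+1]}=\Psi_t^s(x^{[t]}),\qquad q^{[t+1]}=q^{[t]}+h\sum_{j\in S_t}\Big(s_j-\frac km n_j\Big).
$$
3. Add $\mathrm{Round}(s)$ to the candidates.

Step 2 is a box-constrained least-squares problem, which has a closed form for batch size one. Including the evaluation of its candidate, a trial makes three passes over the data.

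**Theorem 10.** Under Assumption 2, for every one-epoch schedule and $1\le m\le k$, Algorithm 1 returns a $(12/\sqrt m)$-optimal set with probability at least $0.9$.

Thus $(2N/k)^{O(\min\{k,1/\varepsilon^2\})}$ runs suffice. This matches (1), up to the cost of one run and the constant in the exponent. For instance, let $k=\lfloor N/32\rfloor$ in the setting of Theorem 5. With $N^a$ queries, for any fixed $a>1$, the best worst-case error is $\Theta(kh/\sqrt{\log N})$.

### 6.2 Multiple Epochs

Tracking does not extend directly to several epochs, because a decision at the first visit of an instance binds all its later visits. We instead average sketches so that their mean treats all visits consistently. Since SGD is nonlinear, we also need a certificate that the average stays near the guide. We obtain one by testing each perturbation together with its reflection.

For $c=(c_1,\dots,c_{T-1})\in(\mathbb R^p)^{T-1}$, let $X(c)=(x^{[2]},\dots,x^{[T]})$, where

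$$
x^{[1]}=\theta^{[1]},\qquad x^{[t+1]}=\Psi_t^0(x^{[t]})+c_t .
$$

In inner products, $c_t$ is therefore paired with $x^{[t+1]}$. For a sketch $n$ with guide $y$, define the linear map

$$
B_n(w)_t=\sum_{j\in S_t}\beta_jw_{t,j}\,g_j(y^{[t]}).
$$

Put $a=B_n(n)$, so that $X(a)$ is the guide, and define the *reflection cost*

$$
\phi_n(b)=\langle b,\;X(a+b)-X(a-b)\rangle .
$$

Evaluating it takes two runs. Finally, let $\mathcal K=\{s\in[0,1]^N:\|s\|_1\le k\}$.

**Algorithm 2 (Reflection).** For each $n\in\mathcal N$, solve the following linear program over $s\in\mathcal K$ and probability vectors $\mu$ on $\mathcal N$:

$$
\begin{aligned}
\text{minimize}\quad&\sum_{n'\in\mathcal N}\mu(n')\,\phi_n\big(2B_n(n'-n)\big)\\
\text{subject to}\quad&\beta_j\sum_{n'\in\mathcal N}\mu(n')\,n'_{t,j}=\alpha_ts_j\quad\text{for every visit }(t,j).
\end{aligned}\tag{3}
$$

Add four independent copies of $\mathrm{Round}(s)$ to the candidates.

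The program is always feasible, as $s=0$ and the point mass at $n'=0$ show. The accuracy of Algorithm 2 depends on

$$
\chi=kh\Lambda/G .
$$

The next method avoids this dependence, at the price of a slower rate in $m$.

**Algorithm 3 (Iterated Tracking).** For each $n\in\mathcal N$, with guide $y$, define

$$
F(s)_j=\sum_{t:\,j\in S_t}\alpha_t\big\langle g_j(\theta_s^{[t]}),\;\theta_s^{[t+1]}-y^{[t+1]}\big\rangle .
$$

Starting at $s=0$, perform $Nm$ updates $s\leftarrow\mathrm{Proj}_{\mathcal K}(s-\lambda F(s))$, where $\lambda=1/(4h^2N\sqrt{km})$. Add four independent roundings of every iterate, including the initial one, to the candidates.

**Theorem 11.** Under Assumption 2, for every schedule and $1\le m\le k$, Algorithms 2 and 3 run in time $M^{O(m)}$. Each of the following holds with probability at least $0.9$:

1. Algorithm 2 returns a $15\sqrt{(1+\chi)/m}$-optimal set.
2. Algorithm 3 returns an $8m^{-1/4}$-optimal set.

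An $\varepsilon$-optimal set can therefore be found in time

$$
M^{O(\min\{k,\ (1+\chi)/\varepsilon^2,\ 1/\varepsilon^4\})}.
$$

Over schedules with $\chi\le1$, the order $1/\varepsilon^2$ is optimal. Indeed, Theorem 5 has $\chi\le1$ when $\gamma=1$ and $k\le\sqrt N$.

## 7 Related Studies

**Influence Estimation.** Koh and Liang (2017) estimate influence at an optimum, and Hara et al. (2019) estimate it along the SGD trajectory. Later work scales up trajectory derivatives (Ilyas and Engstrom, 2025), corrects the interaction between epochs (Shi et al., 2025), and analyzes sources of error (Deng et al., 2026). Gunn (2026) predicts the effect of a given deletion to arbitrary accuracy under a decay condition on Taylor coefficients. These results concern the accuracy of predictions. Ours concern the search over sets.

**Subset Selection.** For empirical risk minimizers, Problem 1 is known as most influential subset selection. Hu et al. (2024) exhibit failures of influence ranking. Weiner et al. (2027) give conditions under which a faster method reproduces the greedy solution. Moitra and Rohatgi (2023) give algorithms and hardness results for auditing least squares, with exponents that grow with the dimension.

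The closest work on SGD is by Guo et al. (2024). They prove that deciding whether some deletion corrects a prediction is NP-complete in general, and they solve the case of linear losses. We know of no earlier approximation scheme for general convex SGD whose exponent is independent of both $p$ and $k$, or of a matching lower bound.

**Techniques.** The stability argument is that of Hardt et al. (2016). Theorem 9 adapts Maurey's sampling method (Pisier, 1981) to a nonlinear recursion. Enumerating small samples, with a matching planted clique bound, is familiar from approximate Nash equilibria (Lipton et al., 2003; Hazan and Krauthgamer, 2011). Hiding a local perturbation is a classical route to query lower bounds (Nemirovski and Yudin, 1983).

Algorithm 1 borrows control with a guide from differential games (Krasovskii and Subbotin, 1988), including its stochastic form (Krasovskii and Kotel'nikova, 2010). Algorithm 3 uses online gradient descent (Zinkevich, 2003). We have not seen the reflection program (3) elsewhere.

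## 8 Conclusion

Under Assumption 2, data cleansing to error $\varepsilon kh$ is solvable in polynomial time for every fixed $\varepsilon$, in any dimension. The optimal worst-case query exponent has order $1/\varepsilon^2$ until exhaustive search takes over. We attain this exponent in running time for one epoch, and for arbitrary schedules with $\chi=O(1)$. For multiple epochs with large $\chi$, our bounds leave the time exponent between $1/\varepsilon^2$ and $1/\varepsilon^4$.

The guarantees concern the given objective $V$ and use the worst-case scale $kh$, which may exceed the gain available on a particular dataset. We do not claim that the algorithms are practical for small $\varepsilon$.

## A Proof of Theorems

We begin with three lemmas for the upper bounds. All three use Assumption 2.

**Lemma 12.** Let $s,s'\in[0,1]^N$. Each $\Psi_t^s$ is 1-Lipschitz, and

$$
\|\theta_s^{[t]}-\theta_{s'}^{[t]}\|\le h\|s-s'\|_1 .\tag{4}
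$$

Moreover, suppose that $x^{[1]}=\tilde x^{[1]}$, $x^{[t+1]}=\Psi_t^s(x^{[t]})+c_t$, and $\tilde x^{[t+1]}=\Psi_t^s(\tilde x^{[t]})+\tilde c_t$. Put $\delta^{[t]}=x^{[t]}-\tilde x^{[t]}$ and $\Delta_{t,j}=g_j(x^{[t]})-g_j(\tilde x^{[t]})$. Then

$$
\|\delta^{[T]}\|^2+\frac1\Lambda\sum_{(t,j)}\alpha_t(1-s_j)\|\Delta_{t,j}\|^2
\le2\sum_t\langle c_t-\tilde c_t,\;\delta^{[t+1]}\rangle .\tag{5}
$$

*Proof.* A convex function with a $\Lambda$-Lipschitz gradient satisfies $\langle\Delta_{t,j},\delta^{[t]}\rangle\ge\|\Delta_{t,j}\|^2/\Lambda$ (Nesterov, 2004, Theorem 2.1.5). The weights $w_j=\alpha_t(1-s_j)$, $j\in S_t$, sum to at most $1/\Lambda$. By Cauchy–Schwarz, $\|\sum_jw_j\Delta_{t,j}\|^2\le\Lambda^{-1}\sum_jw_j\|\Delta_{t,j}\|^2$. Expanding the square gives, for any two points $x^{[t]}$ and $\tilde x^{[t]}$,

$$
\|\Psi_t^s(x^{[t]})-\Psi_t^s(\tilde x^{[t]})\|^2\le\|\delta^{[t]}\|^2-\frac1\Lambda\sum_{j\in S_t}w_j\|\Delta_{t,j}\|^2 .
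$$

This proves the Lipschitz claim. Together with $\|\Psi_t^s(\theta)-\Psi_t^{s'}(\theta)\|\le\alpha_tG\sum_{j\in S_t}|s_j-s'_j|$, it gives (4).

For (5), put $b_t=c_t-\tilde c_t$. The left side of the last display equals $\|\delta^{[t+1]}-b_t\|^2$, which is at least $\|\delta^{[t+1]}\|^2-2\langle b_t,\delta^{[t+1]}\rangle$. Sum over $t$. ∎

**Lemma 13.** For $s\in[0,1]^N$ and $\hat R=\mathrm{Round}(s)$,

$$
\mathbb E\|\theta_{-\hat R}-\theta_s\|\le h(\|s\|_1-k)_++2h\sqrt k .
$$

*Proof.* By (4), the initial scaling costs at most the first term. We may therefore assume $\|s\|_1\le k$.

Let $\xi$ be the indicator of the independently selected set. Then

$$
\theta_s^{[t+1]}=\Psi_t^\xi(\theta_s^{[t]})+\alpha_t\sum_{j\in S_t}(s_j-\xi_j)g_j(\theta_s^{[t]}).
$$

Applying (5) with weights $\xi$ gives

$$
\|\theta_s-\theta_\xi\|^2\le2\sum_{(t,j)}\alpha_t(s_j-\xi_j)\big\langle g_j(\theta_s^{[t]}),\;\theta_s^{[t+1]}-\theta_\xi^{[t+1]}\big\rangle .
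$$

Condition on all coordinates of $\xi$ except $\xi_j$. By (4), flipping $\xi_j$ changes the inner product by at most $Gh$. The $(t,j)$ summand thus has expectation at most $\alpha_ts_j(1-s_j)Gh$. Hence $\mathbb E\|\theta_s-\theta_\xi\|^2\le2kh^2$.

The variable $\|\xi\|_1$ has mean and variance at most $k$. Discarding therefore costs at most $h\,\mathbb E(\|\xi\|_1-k)_+\le h\sqrt k/2$ in expectation. The claim follows from $\sqrt2+1/2<2$. ∎

**Lemma 14 (Reflection).** For every sketch $n$, the function $\phi=\phi_n$ is nonnegative. For every finitely supported random vector $b$,

$$
\phi(\mathbb Eb)\le\tfrac32\,\mathbb E\phi(2b).
$$

*Proof.* By (5) with $s=0$, the map $X$ is monotone: $\langle c-\tilde c,X(c)-X(\tilde c)\rangle\ge0$. Hence $Y(v)=X(a+v)-X(a-v)$ is monotone and odd, and $\phi(v)=\langle v,Y(v)\rangle\ge0$. Monotonicity at the pairs $(v,z)$ and $(v,-z)$ gives

$$
|\langle Y(v),z\rangle+\langle Y(z),v\rangle|\le\phi(v)+\phi(z).\tag{6}
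$$

Put $v=2b$, $\bar b=\mathbb Eb$, $\bar Y=\mathbb EY(v)$, and $\Phi=\mathbb E\phi(v)$. Taking $z$ to be an independent copy of $v$ and averaging (6) gives $4|\langle\bar Y,\bar b\rangle|\le2\Phi$. Taking $z=\bar b$ and averaging gives

$$
\langle\bar Y,\bar b\rangle+2\phi(\bar b)\le\Phi+\phi(\bar b).
$$

Together, these yield $\phi(\bar b)\le\frac32\Phi$. ∎

### A.1 Proof of Theorem 5

Put

$$
r=\lfloor k/m\rfloor,\qquad d=\lfloor N/(2r)\rfloor,\qquad \sigma=\eta r\sqrt m .
$$

Then $d\ge Nm/(4k)$, $\sigma\ge kh/(2\sqrt m)$, and $\eta\le\sigma\le\eta k$. The parameter has coordinates $0,1,\dots,d$, and $V(\theta)=\theta_0$. We use the rescaled parameter $w=\theta/\sigma$. In this proof and the next two, subscripts on $\theta$ and $w$ denote coordinates.

**Separated targets.** For an $m$-subset $A\subseteq[d]$, let $v_A=1_A/\sqrt m$, with zeroth coordinate zero. By a union bound over subsets of $A$, a uniformly random $m$-subset meets $A$ in more than $m/2$ elements with probability at most

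$$
2^m(m/d)^{m/2}\le(16k/N)^{m/2}.
$$

Greedy selection therefore gives a family $\mathcal A$ of at least $(N/16k)^{m/2}$ sets with pairwise intersections of size at most $m/2$. The unit vectors $v_A$, $A\in\mathcal A$, are at mutual distance at least one.

**A hidden perturbation.** Fix an infinitely differentiable function $\psi$ that equals one on $(-\infty,1/64]$ and zero on $[1/16,\infty)$. Define

$$
f_A(w)=\sqrt{1+\|w\|^2}+\kappa\,w_0\,\psi(\|w-v_A\|^2).
$$

The second term is $\kappa$ times a translate of $z\mapsto z_0\psi(\|z\|^2)$, and is supported within distance $1/4$ of $v_A$. By the chain rule, its first three derivatives are $O(\kappa)$, independently of $d$.

The first term is convex, and its first three derivatives are bounded by absolute constants. Its Hessian is at least $(1+\|w\|^2)^{-3/2}I$, which is at least $I/5$ when $\|w\|\le5/4$. We can therefore fix absolute constants $\kappa>0$ and $C\ge1$ such that every $f_A$ is convex and has its first three derivatives bounded by $C$.

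**The training set.** Start at $\theta^{[1]}=\eta r\sum_{i=1}^de_i$. The training set indexed by $A\in\mathcal A$ has three consecutive phases.

1. For each $i\in[d]$, there is a group of $r$ instances with loss $\theta_i$.
2. There are $\lfloor N/4\rfloor$ instances with loss $(\nu\sigma^2/\eta)f_A(\theta/\sigma)$, where $\nu=\min\{1/N,\eta^2\}/(8C)$.
3. The remaining instances, at least $N/4$ in number, have loss zero.

The first three derivatives of the second-phase loss are bounded by $C\nu\sigma/\eta$, $C\nu/\eta$, and $C\nu/(\eta\sigma)$, respectively. Each is at most one, which proves item 1.

**The effect of removal.** After the first phase, $w_0=0$, and $w_i$ is the number of removed instances in group $i$ divided by $r\sqrt m$. This point does not depend on $A$. Each retained second-phase instance performs $w\leftarrow w-\nu\nabla f_A(w)$. The whole second phase moves $w$ by at most $C\nu N/4\le1/32$.

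If the first phase ends farther than $3/8$ from $v_A$, the run never meets the perturbation. Then $w_0$ stays zero, and the final value of $V$ is zero. This includes the run with no removal, whose first phase ends at the origin.

Now remove exactly the groups in $A$, which contain $rm\le k$ instances. The first phase ends at $v_A$, and $\psi=1$ near the entire second-phase trajectory. The quantity $q=-w_0$ starts at zero, stays nonnegative, and satisfies $q_{\rm new}\ge(1-\nu)q+\nu\kappa$. Its final value is at least

$$
\kappa\big(1-(1-\nu)^{\lfloor N/4\rfloor}\big)\ge\frac{\kappa\nu N}{10}=\frac{\kappa\min\{1,\gamma^2\}}{80C}.
$$

Multiplying by $\sigma$ proves item 2 with $c=\kappa/(160C)$.

**Queries.** Fix the algorithm's random bits. Run it, for at most $Q$ queries, on the reference training set obtained by deleting the second term of $f_A$. Record its query points and the first-phase endpoint of its output set, all in $w$ coordinates. Each of these at most $Q+1$ points is within $3/8$ of at most one $v_A$.

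For every other $A$, the losses agree with the reference losses near all query points. The algorithm receives the same answers and outputs the same set, which leaves $V=0$. It therefore succeeds on at most $Q+1$ members of $\mathcal A$. Averaging over its random bits proves item 3. ∎

### A.2 Proof of Theorem 6

Use the preceding construction with $m=k$, and give every third-phase instance the loss $-\sqrt{1+\theta_0^2}$. Its first three derivatives are bounded by one. The third phase preserves $\theta_0=0$, so the proof of item 3 is unchanged.

When the groups in $A$ are removed, $q=-\theta_0$ enters the third phase with $q\ge c_\gamma\eta$. Each step increases it by

$$
\frac{\eta q}{\sqrt{1+q^2}}\ge\frac{\eta}{\sqrt2}\min\{q,1\}.
$$

For fixed $\gamma$, it reaches one within $O(\sqrt N\log N)$ steps. Its final value is at least $(N/4-o(N))\eta/\sqrt2$, which exceeds $Nh/8$ for large $N$. ∎

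### A.3 Proof of Theorem 7

Given a graph on $[d]$, let $k$ be the smallest perfect square that is at least $20\ln d$. Use coordinates $0,\dots,d$, and set

$$
\eta=h=\frac1{4k},\qquad \theta^{[1]}=\eta\sum_{i=1}^de_i,\qquad V(\theta)=\theta_0 .
$$

First present the instance $(x,\tau)=(e_i,-1)$ for each vertex $i$. Then, for each edge $\{i,j\}$, present

$$
(x,\tau)=\Big(\tfrac12\big(e_i+e_j+e_0/\sqrt k\big),\ \tfrac34\eta\Big).
$$

All data are rational, and $N\le d^2$.

Consider a removal set of size at most $k$, and let $U$ be its set of vertices. After the vertex instances, $\theta_i=\eta1_U(i)$ and $\theta_0=0$. No coordinate ever increases. Thus the margin $z=\langle x,\theta\rangle-\tau$ of an edge is negative unless both endpoints lie in $U$, in which case $z\le\eta/4$.

An edge inside $U$ consequently lowers each endpoint coordinate by at most $\eta^2/8$, and lowers $\theta_0$ by at most $\omega=\eta^2/(8\sqrt k)$. Throughout the run, $\theta_i\ge\eta-\eta/32$ for $i\in U$, and $\theta_0/\sqrt k\ge-\eta/64$. Every edge inside $U$ therefore has margin at least $\frac{27}{32}\cdot\frac\eta4$.

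It follows that removing the vertices of a $k$-clique gives $V\le-\frac{27}{32}\binom k2\omega$. If $U$ spans at most $\frac34\binom k2$ edges, then $V\ge-\frac34\binom k2\omega$. For $k\ge4$, the gap between these values is

$$
\frac3{32}\binom k2\omega=\frac{3(k-1)h}{2048\sqrt k}>\varepsilon kh,
\qquad\text{where }\varepsilon=\frac{10^{-3}}{\sqrt k}.
$$

Hence, if the graph has a $k$-clique, the vertices of every $\varepsilon$-optimal set span more than $\frac34\binom k2$ edges.

In $\mathcal G(d,1/2)$, Hoeffding's inequality and a union bound show that such a vertex set exists with probability at most $d^k\exp(-k(k-1)/16)=o(1)$. For large $d$, a planted clique of size $\lceil d^\delta\rceil$ contains a $k$-clique. Counting the edges spanned by the output thus distinguishes the two distributions. The running time is polynomial in $d$ plus $N^{f(\varepsilon)}=d^{o(k)}=d^{o(\log d)}$, contrary to the hypothesis. ∎

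### A.4 Proof of Theorem 9

Under $P_R$, the guide satisfies

$$
y^{[t+1]}=\Psi_t^{1_R}(y^{[t]})+\zeta_t,\qquad
\zeta_t=\sum_{j\in S_t}\beta_j(n_{t,j}-\mathbb En_{t,j})\,g_j(y^{[t]}).\tag{7}
$$

Given the counts before step $t$, the vector $\zeta_t$ has mean zero and second moment at most

$$
v_t=(kh/m)^2\sum_{j\in S_t}\mathbb En_{t,j},
$$

because $\beta_jG\le kh/m$. Note that $\sum_tv_t\le\rho^2$. Since $\Psi_t^{1_R}$ is 1-Lipschitz,

$$
\|y^{[t]}-\theta_{-R}^{[t]}\|^2+\sum_{t'\ge t}v_{t'}
$$

is a nonnegative supermartingale whose initial value is at most $\rho^2$. Taking expectations and applying the maximal inequality prove the two parts of (2).

Now query $V$ at the endpoint of every guide from $\mathcal N$. This takes at most $(M+1)|\mathcal N|$ queries. Without further queries, we can compute

$$
\hat V(R)=\mathbb E_{P_R}\big[V(y^{[T]})\,\big|\,n\in\mathcal N\big]
$$

for every $|R|\le k$. By (2) and $P_R(\mathcal N)\ge3/4$, we have $|\hat V(R)-V(\theta_{-R})|\le\sqrt{4/3}\,\rho$. A minimizer of $\hat V$ is therefore within $3\rho$ of optimal. ∎

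### A.5 Proof of Theorem 10

Let $R$ be an optimal set. We first analyze a trial whose sketch is drawn from $P_R$. Put

$$
W_t=\|x^{[t]}-y^{[t]}\|^2+(q^{[t]})^2 .
$$

With a fixed rule for ties, $x^{[t]}$, $y^{[t]}$, and $q^{[t]}$ depend only on the counts before step $t$.

The choice $s_j=1_R(j)$ is available at step $t$. For that choice, the increment of $q$ has conditional mean zero and variance $h^2(k/m)|R\cap S_t|=v_t$. By (7) and Lemma 12, that choice also increases the squared distance to the guide by at most $v_t$ in conditional expectation. The minimizing choice does at least as well for every outcome. Hence $\mathbb EW_{t+1}\le\mathbb EW_t+2v_t$, and $\mathbb EW_T\le2\rho^2$.

Each instance is visited once, so $x^{[T]}=\theta_s$. By Cauchy–Schwarz,

$$
\mathbb E\big[\|\theta_s-y^{[T]}\|+|q^{[T]}|\big]\le2\rho .
$$

The excess weight satisfies

$$
h(\|s\|_1-k)_+\le|q^{[T]}|+h\Big|\frac km\|n\|_1-|R|\Big|,
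$$

and the last term has second moment at most $\rho^2$. Combining these bounds with (2), Lemma 13, and $h\sqrt k\le\rho$ shows that the candidate $\hat R$ satisfies

$$
\mathbb E\|\theta_{-\hat R}-\theta_{-R}\|\le2\rho+\rho+\rho+2\rho=6\rho .
$$

With probability at least $1-\frac12-\frac14=\frac14$, this distance is at most $12\rho$ and $n\in\mathcal N$.

The algorithm actually draws its counts with mean $m/N$. Call this distribution $P$. For every $n\in\mathcal N$ supported on $R$,

$$
\frac{P(n)}{P_R(n)}=e^{-m+m|R|/k}\Big(\frac kN\Big)^{\|n\|_1}\ge\Big(\frac k{2N}\Big)^{4m}.
$$

Each actual trial therefore reaches distance at most $12\rho$ with probability at least $\frac14(k/2N)^{4m}$. All trials fail with probability at most $e^{-5/2}<0.1$. Since $V$ is 1-Lipschitz and the best candidate is returned, the theorem follows. ∎

### A.6 Proof of Theorem 11

The running times follow from $|\mathcal N|\le(M+1)^{4m}$ and $N\le M$. Let $R$ be an optimal set.

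For any $s\in\mathcal K$, Lemma 13 and Markov's inequality show that, with probability at least $15/16$, one of four roundings produces a model within $4\rho$ of $\theta_s$. It thus suffices to show that some $s$ computed by Algorithm 2 satisfies $\|\theta_s-\theta_{-R}\|\le11\sqrt{1+\chi}\,\rho$, and that some $s$ computed by Algorithm 3 satisfies $\|\theta_s-\theta_{-R}\|\le4kh\,m^{-1/4}$.

**A small value of (3) gives a model near the guide.** Fix $n\in\mathcal N$ with guide $y$, and let $(\mu,s)$ solve (3) with value $\mathrm{val}(n)$. Let $b=B_n(n'-n)$ with $n'\sim\mu$, and put $\bar b=\mathbb Eb$. The constraints give

$$
(a+\bar b)_t=\alpha_t\sum_{j\in S_t}s_j\,g_j(y^{[t]}).\tag{8}
$$

By the monotonicity of $X$ and Lemma 14,

$$
\langle\bar b,\;X(a+\bar b)-X(a)\rangle\le\phi_n(\bar b)\le\tfrac32\mathrm{val}(n).
$$

Let $x$ be the trajectory $X(a+\bar b)$. Put $\Delta_{t,j}=g_j(x^{[t]})-g_j(y^{[t]})$ and $D=\Lambda^{-1}\sum_{(t,j)}\alpha_t\|\Delta_{t,j}\|^2$. Inequality (5), with zero removal weights, yields

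$$
\|x^{[T]}-y^{[T]}\|^2+D\le3\,\mathrm{val}(n).
$$

By (8), we also have $x^{[t+1]}=\Psi_t^s(x^{[t]})-\alpha_t\sum_{j\in S_t}s_j\Delta_{t,j}$. Since $\Psi_t^s$ is 1-Lipschitz and $\sum_{(t,j)}\alpha_ts_j^2\le kh/G$,

$$
\|x^{[T]}-\theta_s\|\le\sum_{(t,j)}\alpha_ts_j\|\Delta_{t,j}\|\le\sqrt{\chi D}.
$$

One more application of Cauchy–Schwarz gives

$$
\|\theta_s-y^{[T]}\|\le\sqrt{3(1+\chi)\,\mathrm{val}(n)} .\tag{9}
$$

**Some guide near $\theta_{-R}$ has a small value.** Draw $n$ and $n'$ independently from $P_R$, and put $b=B_n(n'-n)$. Given the counts of both sketches before step $t$, the vector $b_t$ has mean zero and second moment at most $2v_t$.

At time $t+1$, the trajectories $X(a+2b)$ and $X(a-2b)$ differ by $4b_t$ plus a vector determined by those earlier counts, because $a_t$ cancels. Therefore

$$
\mathbb E\,\phi_n(2b)=8\sum_t\mathbb E\|b_t\|^2\le16\rho^2 .\tag{10}
$$

Let $\mu^*$ be $P_R$ conditioned on $\mathcal N$. Independent Poisson counts are multinomial given their total, and conditioning on an upper bound for the total cannot increase its mean. Hence $\mathbb E_{\mu^*}n'=\vartheta\,\mathbb E_{P_R}n'$ for some $\vartheta\in[0,1]$. The pair $(\mu^*,\vartheta1_R)$ is therefore feasible in (3) for every $n$.

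Since $\phi_n\ge0$ and $P_R(\mathcal N)\ge3/4$, inequalities (10) and (2) imply

$$
\mathbb E_{n\sim\mu^*}\mathrm{val}(n)\le\tfrac{16}9\cdot16\rho^2,\qquad
\mathbb E_{n\sim\mu^*}\|y^{[T]}-\theta_{-R}\|^2\le\tfrac43\rho^2 .
$$

By (9) and Jensen's inequality, the solution $s$ computed for $n$ satisfies

$$
\mathbb E_{n\sim\mu^*}\|\theta_s-\theta_{-R}\|
\le\Big(\frac{16}{\sqrt3}\sqrt{1+\chi}+\frac2{\sqrt3}\Big)\rho
\le11\sqrt{1+\chi}\,\rho .
$$

Some $n\in\mathcal N$ meets this bound, and Algorithm 2 tries every $n$. This proves item 1.

**Algorithm 3.** By (2) and $P_R(\mathcal N)\ge3/4$, some $n\in\mathcal N$ has $\max_t\|y^{[t]}-\theta_{-R}^{[t]}\|\le2\rho$. Fix this $n$. For $s\in\mathcal K$, we have $\|s-1_R\|_1\le2k$. Applying (5) with weights $1_R$ gives

$$
\begin{aligned}
\|\theta_s-\theta_{-R}\|^2
&\le2\sum_{(t,j)}\alpha_t\big(s_j-1_R(j)\big)\big\langle g_j(\theta_s^{[t]}),\;\theta_s^{[t+1]}-\theta_{-R}^{[t+1]}\big\rangle\\
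&\le2\langle F(s),\,s-1_R\rangle+8kh\rho .
\end{aligned}\tag{11}
$$

By (4), $|F(s)_j|\le h(2kh+2\rho)\le4kh^2$. Thus $\|F(s)\|\le\Gamma$, where $\Gamma=4kh^2\sqrt N$.

Let $s^1=0,s^2,\dots$ be the iterates, and put $I=Nm$. Projection onto $\mathcal K$ does not increase the distance to $1_R$, so

$$
\|s^{i+1}-1_R\|^2\le\|s^i-1_R\|^2-2\lambda\langle F(s^i),s^i-1_R\rangle+\lambda^2\Gamma^2 .
$$

Summing over $i$ and using $\lambda=\sqrt k/(\Gamma\sqrt I)$ yields

$$
\frac1I\sum_{i=1}^I\langle F(s^i),s^i-1_R\rangle\le\Gamma\sqrt{k/I}\le4kh\rho .
$$

By (11), some iterate satisfies $\|\theta_{s^i}-\theta_{-R}\|^2\le16kh\rho=16k^2h^2/\sqrt m$. This proves item 2. ∎
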